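# ON THE GLOBAL TRAJECTORY AND RUNNING TIME OF GRADIENT DESCENT FOR NON-SYMMETRIC MATRIX COMPLETION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper describes in closed form a whole run of gradient descent for matrix completion, from a random start to the limit. The objective is that of Vu and Raich, which keeps the left factor orthogonal up to a scale $c$. The target is an $m\times n$ matrix of rank $r$ and incoherence $\mu$, sampled uniformly. The factors have any width $k\ge r$ and start from a random orthogonal frame and from zero. We assume that the number of samples per row, the relative size of $c$, and the inverse of the normalized step size exceed a fixed power of $\mu k\log(m+n)$. Nothing is assumed about the condition number or spectral gaps. With high probability, every entry of every iterate then follows an explicit curve that does not depend on which entries were observed. Exact recovery at a linear rate follows. For fixed $r,k,\mu$ and fixed distinct singular values, we also obtain the limit law of the number of iterations. Its random part is $-\log\chi^2_{k-r+1}$.

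## 1. INTRODUCTION

Matrix completion asks for a rank-$r$ matrix $M\in\mathbb R^{m\times n}$, given its entries on a set $\Omega$. Recovery is possible when $M$ is incoherent and $\Omega$ is random and large enough [1]. In practice one writes the unknown as $AB^\top$ and runs gradient descent (GD) on the factors.

Most guarantees for this approach are upper bounds that need a spectral initialization and the true rank [2, 3]. Specially designed non-convex methods now reach nearly optimal [4] and optimal [5] sample sizes, again with known rank. Much less is known about random starts. Kim and Chung [6] treat the symmetric rank-one case from a small initialization, by comparison with the fully observed iteration. Ma and Fattahi [7] treat positive semidefinite matrices from a small initialization that is aligned with the target, as a Gaussian one is when its width is proportional to the dimension. Their sample size grows as $\kappa^6$ in the condition number $\kappa$, and with an overestimated rank their accuracy is limited by the initialization scale. For matrix sensing, where a restricted isometry property is available, unbalanced factors remove this last limitation [8].

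Vu and Raich [9] asked for an exact prediction instead of a bound. They penalized $\|A^\top A-cI\|^2$ and expressed the local rate of GD as the spectral radius of a matrix built from $M$ and $\Omega$. This gives the final slope of the error curve. It does not say whether a random start, as used in their experiments, reaches the local regime, what happens on the way, or how long the run takes.

In this paper, we answer these questions for large $c$. Let $p$ be the sampling rate and $\eta$ the step size. Under the assumptions of Section 2, Theorem 1 shows that
$$A_tB_t^\top\approx\Pi(\eta pt/c)\,M\quad\text{for all }t\ge0,$$
where $\Pi(\tau)$ projects onto the range of $e^{\tau MM^\top}A_0$. The approximation is entrywise, and its error is a small fraction of the predicted residual at a slightly earlier time. Thus, with only polylogarithmically many samples per row at fixed width and incoherence, the missing entries merely slow the clock by the factor $p$. Corollary 1 turns this into a limit law for the running time. To our knowledge, neither a global trajectory formula at general rank nor such a law was known for matrix completion.

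The difficulty is that the initial overlap with the target is about $m^{-1/2}$, while the sampling noise is only polylogarithmically small. We build a Hilbert space in which sampling is a small perturbation for all inputs at once. A reflection symmetry of that space then shows that the noise acting on the overlap is small *relative to the overlap itself*.

Several ingredients have precedents. The curve $\Pi(\tau)$ is the classical solution of Oja's flow [10], and logistic learning curves are known for fully observed linear networks [11]. Our space combines tree expansions [12], entrywise bounds on powers of the sampling noise [13, 5], and leave-one-out arguments [3]. The use of sign symmetry is inspired by the random-sign sequences of [14]. Sharp trajectory predictions are known for Gaussian regression models with fresh samples at each step [15], and limit laws for halting times are known for eigenvalue algorithms [16].

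**Notation** We write $\|\cdot\|$ for the Euclidean, Frobenius or Hilbert–Schmidt norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|\cdot\|_\infty$ for the largest absolute entry. The entrywise product is $\circ$ and the pseudoinverse of $A$ is $A^+$. We put $N=m+n$. In recursions, $y$ and $y_+$ stand for $y_t$ and $y_{t+1}$. The letter $C$ denotes absolute constants.

## 2. PROBLEM FORMULATION

Let $M=U\Sigma V^\top$ have singular values $\sigma_1\ge\dots\ge\sigma_r>0$ and singular vectors $U_j,V_j$. Assume that every row of $U$ and $V$ has squared norm at most $\mu r/N$. This $\mu$ includes the aspect ratio, since it forces $m,n\ge N/\mu$. Each entry belongs to $\Omega$ independently with probability $p$, and $\mathcal P_\Omega$ sets the other entries to zero.

### 2.1. A Gradient Descent Approach

For $k\ge r$, $A\in\mathbb R^{m\times k}$ and $B\in\mathbb R^{n\times k}$, consider
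$$f(A,B)=\tfrac12\|\mathcal P_\Omega(AB^\top-M)\|^2+\tfrac\omega4\|A^\top A-cI_k\|^2,\qquad p\le\omega\le1.$$
The objective of [9] has $\omega=1$ and $k=r$.

**Algorithm 1** Randomly Started Gradient Descent

1. Draw $A_0/\sqrt c$ uniformly among $m\times k$ matrices with orthonormal columns, independently of $\Omega$. Set $B_0=0$.
2. For $t=0,1,\dots$, set $(A_{t+1},B_{t+1})=(A_t,B_t)-\eta\nabla f(A_t,B_t)$.

Our assumptions involve a free accuracy parameter $\Lambda$ and a large absolute constant $C_0$:
$$\Lambda\ge\mu k\log N,\qquad pN\ge\Lambda^{C_0},\qquad c\ge\Lambda^{C_0}\|M\|,\qquad 0<\eta c\omega\le\Lambda^{-C_0}.\tag{1}$$

### 2.2. The Predicted Trajectory

Put $\tau_t=\eta pt/c$. Let $\Pi(\tau)$ be the orthogonal projector onto the range of $e^{\tau MM^\top}A_0$, and let $\Pi^\perp=I-\Pi$. The predicted error is $\mathcal E(\tau)=\|\Pi^\perp(\tau)M\|$. With $D_0=U^\top A_0/\sqrt c$, Woodbury's identity gives
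$$\mathcal E(\tau)^2=\operatorname{tr}\Big[\Sigma^2\big(I+e^{\tau\Sigma^2}\Psi e^{\tau\Sigma^2}\big)^{-1}\Big],\qquad\Psi=D_0(I-D_0^\top D_0)^{-1}D_0^\top.\tag{2}$$

## 3. CONVERGENCE ANALYSIS

Divide $A,B$ by $\sqrt c$ and $M$ by $c$. Set $h=\eta cp$, $\lambda=\omega/p$, $\epsilon=\Lambda^{-C_0/8}$ and $\delta=N^{-1/2}$. In these units $\tau_t=ht$, and
$$pN\ge\epsilon^{-8},\qquad\|M\|\le\epsilon,\qquad h\le h\lambda\le\epsilon,\qquad\delta\le\epsilon.$$

**Convention.** In this section, $x\lesssim y$ and $x=O(y)$ mean $\|x\|\le\Lambda^Cy$, where $C$ does not depend on $C_0$. We choose $C_0$ last, so a factor $O(\sqrt\epsilon)$ is below any prescribed negative power of $\Lambda$. We may assume that $\Lambda$ exceeds a large constant, since the probability bounds below are otherwise void.

### 3.1. A Space Adapted to the Sampling Pattern

Identify $\mathbb R^m$ and $\mathbb R^n$ with complementary coordinate subspaces of $\mathbb R^N$. Let $\Xi$ be the symmetric $N\times N$ matrix with zero diagonal blocks and $\Xi_{i,m+j}=p^{-1}1_{(i,j)\in\Omega}-1$. Then
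$$p^{-1}\mathcal P_\Omega(R)=R+\Xi\circ R,\qquad(\Xi\circ xy^\top)z=x\circ\Xi(y\circ z).$$

A *tree* $\alpha$ is either a leaf, labeled by a column $\phi_\alpha$ of $U$, $V$ or $A_0$, or an ordered triple of trees. For a triple, put
$$\phi_{(\alpha_1,\alpha_2,\alpha_3)}=\epsilon^{-1}\phi_{\alpha_1}\circ\Xi(\phi_{\alpha_2}\circ\phi_{\alpha_3}).$$
Let $|\alpha|$ count the internal nodes. At most $7^s(3k)^{2s+1}$ trees have $|\alpha|=s$, so $\sum_\alpha\epsilon^{2|\alpha|}\le6k$.

Let $\mathcal H$ be the Hilbert space with the trees as an orthonormal basis. Forming triples embeds $\mathcal H^{\otimes3}$ isometrically in $\mathcal H$. Define $F:\mathcal H\to\mathbb R^N$ by $F\alpha=\phi_\alpha$, and put $\Gamma=F^\top F$. By construction,
$$F\mathbf x\circ\Xi(F\mathbf y\circ F\mathbf z)=\epsilon F(\mathbf x\otimes\mathbf y\otimes\mathbf z).\tag{3}$$
Bold letters denote objects over $\mathcal H$, and the same plain letters denote their images under $F$. In particular, the leaves form the columns of $\mathbf U,\mathbf V,\mathbf A_0$.

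An orthogonal $k\times k$ matrix $\rho$ defines an orthogonal operator $\pi(\rho)$ on $\mathcal H$. It fixes $\mathbf U$ and $\mathbf V$, sends $\mathbf A_0$ to $\mathbf A_0\rho$, and acts factorwise on triples. By multilinearity, replacing $A_0$ by $A_0\rho$ replaces $F$ by $F\pi(\rho)$.

**Lemma 1.** *With probability at least $1-C/\Lambda$:*

*(a) $\|F\mathbf x\|_\infty\le\Lambda^2\delta\|\mathbf x\|$ for all $\mathbf x\in\mathcal H$, and hence $\|F\|_{\rm op}\le\Lambda^2$;*

*(b) $\|\pi(\rho)^\top\Gamma\pi(\rho)-\Gamma\|\le4\Lambda^3\delta$ for all orthogonal $\rho$;*

*(c) the $r$ singular values of $D_0$ lie in $[\Lambda^{-2}\delta,\Lambda^2\delta]$.*

*Proof.* (a) Let $\Xi^{(i)}$ be $\Xi$ with row and column $i$ set to zero, and let $\phi^{(i)}_\alpha$ be the corresponding tree vectors. For a triple, abbreviate $\phi_l=\phi_{\alpha_l}$, $y=\phi_2\circ\phi_3$ and $y^{(i)}=\phi^{(i)}_2\circ\phi^{(i)}_3$. Put $\zeta=C\Lambda/\sqrt{pN}\le C\Lambda\epsilon^4$.

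The vector $y^{(i)}$ is independent of row $i$ of $\Xi$. There are at most $e^{C\Lambda}$ pairs $(i,\alpha)$ with $|\alpha|\le3\log N+1$. The scalar and matrix Bernstein inequalities [17], applied at failure level $e^{-\Lambda^2}$, therefore give
$$\|\Xi\|_{\rm op}\le\zeta N,\qquad|(\Xi y^{(i)})_i|\le\zeta N\|y^{(i)}\|_\infty$$
for all these pairs. The tail bound for a coordinate of a random unit vector gives $\|A_0\|_\infty\le\Lambda\delta$. Together these statements fail with probability at most $3e^{-\Lambda}$.

For $|\alpha|\le3\log N+1$ and $g_\alpha=\Lambda\epsilon^{2|\alpha|}$, we show by induction that
$$\|\phi_\alpha\|_\infty\le\delta g_\alpha,\qquad\max_i\|\phi_\alpha-\phi_\alpha^{(i)}\|\le\delta g_\alpha.\tag{4}$$
Leaves satisfy (4). For a triple, the hypothesis gives $\|\phi^{(i)}_l\|_\infty\le2\delta g_l$. Hence $\|y^{(i)}\|_\infty\le4g_2g_3/N$ and $\|y-y^{(i)}\|\le3g_2g_3/N$. So the vector
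$$\Xi y-\Xi^{(i)}y^{(i)}=\Xi(y-y^{(i)})+(\Xi y^{(i)})_ie_i+y^{(i)}_i\Xi e_i$$
has norm at most $11\zeta g_2g_3$. Its $i$th entry is $(\Xi y)_i$, so $\|\Xi y\|_\infty\le11\zeta g_2g_3$ as well. Both left sides of (4) are then at most $33\zeta\epsilon^{-1}\delta g_1g_2g_3\le\delta g_\alpha$.

Now put $\bar g_\alpha=\Lambda\epsilon^{|\alpha|}$, and call $\alpha$ large if $|\alpha|\ge\log N$. We claim that, at every size,
$$\|\phi_\alpha\|_\infty\le\delta\bar g_\alpha,\qquad\|\Xi y\|_\infty\le11\zeta\bar g_2\bar g_3,\tag{5}$$
and that large trees satisfy $\|\phi_\alpha\|\le\delta\bar g_\alpha$. Up to size $3\log N+1$ this follows from the above, because $\epsilon^{\log N}\le\delta$.

A bigger tree has a large child, and we use induction. If $\alpha_2$ or $\alpha_3$ is large, then $\|\Xi y\|\le\zeta\bar g_2\bar g_3$, which we combine with the bound on $\|\phi_1\|_\infty$. Otherwise the bound on $\|\Xi y\|_\infty$ is already proved, and we combine it with the bound on $\|\phi_1\|$. In both cases $\|\phi_\alpha\|\le11\zeta\epsilon^{-1}\delta\bar g_1\bar g_2\bar g_3\le\delta\bar g_\alpha$. This proves (5), and (a) follows by Cauchy–Schwarz.

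(b) Outside a set of masks of probability $3\Lambda e^{-\Lambda}$, we have $\|\Xi\|_{\rm op}\le\zeta N$ and the frames $A_0$ satisfying (5) have measure at least $1-1/\Lambda$. Fix such a mask.

On this set of frames, $\phi_\alpha$ is $\epsilon^{|\alpha|}$-Lipschitz in $A_0$. Indeed, changing the three children one at a time gives, inductively, the constant $13\zeta\Lambda^2\epsilon^{|\alpha|-2}$. Thus each entry $\Gamma_{\alpha\alpha'}$ is $2\Lambda\epsilon^{|\alpha|+|\alpha'|}$-Lipschitz there. Extend the entries to all frames with the same constants, and let $\bar\Gamma$ be the matrix of their means.

A 1-Lipschitz function of a uniform frame has variance at most $C/m$, by concentration on $SO(m)$ [18]. The variances therefore sum to at most $C\Lambda^4\delta^2$, and $\|\Gamma-\bar\Gamma\|\le\Lambda^3\delta$ with probability at least $1-2/\Lambda>1/2$. For each $\rho$, some frame $A_0$ has this property together with $A_0\rho$. Hence $\|\pi(\rho)^\top\bar\Gamma\pi(\rho)-\bar\Gamma\|\le2\Lambda^3\delta$ for every $\rho$, which gives (b).

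(c) The upper bound follows from $\mathbb E\|D_0\|^2=rk/m$. For the lower bound, write $A_0=G(G^\top G)^{-1/2}$ with $G$ standard Gaussian, so that $\sigma_r(D_0)\ge\sigma_r(U^\top G)/\|G\|_{\rm op}$. We have $\|G\|_{\rm op}\le3\sqrt N$ except with probability $e^{-N/2}$, and $\Pr\{\sigma_r(U^\top G)\le x\}\le Cx\sqrt r$ by [19]. ∎

The rest of the analysis is deterministic on this event. If $A=F\mathbf A$ has full column rank, define $\Phi_{\mathbf A}=I-\mathbf AA^+F$. This operator depends only on the range of $\mathbf A$, annihilates that range, and satisfies $F\Phi_{\mathbf A}=(I-AA^+)F$.

### 3.2. Update Equations

Starting from $\mathbf A_0$ and $\mathbf B_0=0$, define
$$\begin{aligned}
\mathbf A_+&=\mathbf A-h\mathbf K,&\mathbf K&=\mathbf R\Gamma\mathbf B+\epsilon\,\mathbf R\otimes\mathbf B+\mathbf AJ,\\
\mathbf B_+&=\mathbf B-h\mathbf W,&\mathbf W&=\mathbf R^\top\Gamma\mathbf A+\epsilon\,\mathbf R^\top\otimes\mathbf A.
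\end{aligned}\tag{6}$$
Here $\mathbf R=\mathbf A\mathbf B^\top-\mathbf U\Sigma\mathbf V^\top\in\mathcal H^{\otimes2}$, $J=\lambda(A^\top A-I)$, and tensor products are taken column by column. By (3), the images of $\mathbf A_t,\mathbf B_t$ are the iterates of Algorithm 1. Put
$$D=U^\top A,\quad Z=\Sigma D,\quad\mathbf X=\mathbf A-\mathbf UD=\Phi_{\mathbf U}\mathbf A,\quad\mathbf E=\mathbf B-\mathbf VZ,$$
$$S=B^\top B+J,\qquad L=I-hS,\qquad\mathbf G=\epsilon(\mathbf R\otimes\mathbf V)Z+\epsilon\,\mathbf R\otimes\mathbf E.$$
Then
$$\mathbf A_+=\mathbf AL+h\mathbf U\Sigma(Z+V^\top E)-h\mathbf G,\qquad\mathbf X_+=\mathbf XL-h\Phi_{\mathbf U}\mathbf G,\tag{7}$$
$$\mathbf W=\mathbf E+\mathbf BJ/\lambda+\epsilon\,\mathbf R^\top\otimes\mathbf A.\tag{8}$$

To describe the penalty term, define $\mathbf P$ by $\mathbf P_0=0$ and the third line below, and set $Q=J-B^\top P-P^\top B$. Substitution, with $A^\top K=W^\top B+J+J^2/\lambda$, gives
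$$\begin{aligned}
\mathbf E_+&=(1-h)\mathbf E+h\big(\mathbf V\Sigma U^\top K-\mathbf BJ/\lambda-\epsilon\,\mathbf R^\top\otimes\mathbf A\big),\\
J_+&=(1-2h\lambda)J+h\lambda\big(hK^\top K-2J^2/\lambda-W^\top B-B^\top W\big),\\
\mathbf P_+&=(1-2h\lambda)\mathbf P-h\lambda\mathbf W,\\
Q_+&=(1-2h\lambda)Q+h\lambda\big(hK^\top K-2J^2/\lambda\big)+h\big(W^\top P_++P_+^\top W\big).
\end{aligned}\tag{9}$$
Each line has the form $y_+=(1-\beta)y+\beta v$ with $h\le\beta\le1$. We call $v$ its *input*. In the last input, $P_+$ is shorthand for $(1-2h\lambda)P-h\lambda W$. With $H=V^\top(E+P)$ and $Q'=Q+E^\top E+E^\top P+P^\top E$, we have
$$S=Z^\top Z+Z^\top H+H^\top Z+Q'.\tag{10}$$

We next need the size of the predicted error. The range of $\Pi(\tau)$ consists of the vectors $X_0z+Ue^{\tau\Sigma^2}D_0z$, and
$$\min(1,\sqrt Ne^{-\sigma_j^2\tau})\lesssim\|\Pi^\perp(\tau)U_j\|\le\Lambda^2\min(1,\sqrt Ne^{-\sigma_j^2\tau}).\tag{11}$$
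For the upper bound take $z=0$ or $z=e^{-\sigma_j^2\tau}D_0^+e_j$. For the lower bound, a vector of the range within distance $1/2$ of $U_j$ must have $e^{\sigma_j^2\tau}\Lambda^2\delta\|z\|\ge1/2$, and its distance is at least $\|X_0z\|\ge\|z\|/2$. Define
$$w(\tau)=\max_j\sigma_j\min(1,\sqrt Ne^{-\sigma_j^2\tau}),\qquad w_t=w\big((1-1/\Lambda)ht\big).$$
Then $w(\tau)\lesssim\mathcal E(\tau)\le\sqrt r\Lambda^2w(\tau)$. Also $w_t\ge w_{t+1}\ge e^{-h\sigma_1^2}w_t$, and
$$h\sum_{t\ge0}w_t^2\le Cr\log N.\tag{12}$$
The right side of (12) is free of the singular values. This is why no condition number appears.

Lemmas 2–5 assume the following induction hypothesis at a fixed $T\ge0$:
$$\|\mathbf A_t\|\le\Lambda,\qquad\|J_t\|\le\tfrac14,\qquad\|\mathbf R_t\|\le\Lambda^3w_t\qquad(0\le t\le T).\tag{13}$$

**Lemma 2.** *For $t\le T$, the matrices $\mathbf B,Z$ are $O(\epsilon)$, the matrices $\mathbf E,J,\mathbf K,\mathbf W,\mathbf P,H$ are $O(\epsilon w_t)$, and $Q,Q'$ are $O(\epsilon^2w_t^2)$.*

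*Proof.* Clearly $Z=O(\epsilon)$. By (8), $\|\mathbf B_+\|\le(1-3h/4)\|\mathbf B\|+O(h\epsilon)$, so $\mathbf B=O(\epsilon)$. By (6), $\mathbf W=O(w_t)$ and $\mathbf K=O(\epsilon w_t+\|J\|)$.

For $q=1,2$ we have $w_{t+1}^q\ge(1-h/2)w_t^q$. By induction, each line of (9) therefore satisfies
$$\max_t\|y_t\|/w_t^q\le\max\big(\|y_0\|/w_0^q,\ 2\max_t\|v_t\|/w_t^q\big).$$
The input of $J$ has norm at most $\|J\|/3+O(\epsilon w_t)$, and $J_0=0$. This bounds $J$, and then $\mathbf K$. Since $\mathbf E_0=O(\delta\sigma_1)$, it next bounds $\mathbf E$, and then $\mathbf W$ by (8). The bounds on $\mathbf P,Q,H,Q'$ follow in this order. ∎

In particular, $A^\top A=I+O(\epsilon)$ and $L$ is invertible.

### 3.3. Integrating the Reflection Symmetry

For a sequence on a horizon $0\le t\le T'$, with $T'\le T$, put
$$|y|_\infty=\max_t\|y_t\|,\qquad|y|_q=|y|_\infty+\Big(h\sum_t\|y_t\|^q\Big)^{1/q}\quad(q=1,2).$$
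We use $|yy'|_1\le|y|_2|y'|_2$, $|yy'|_q\le|y|_\infty|y'|_q$ and $|y|_2\le2|y|_1$. By (12), $|w|_2\lesssim1$.

For a unit vector $z\in\mathbb R^k$, define the *path* $x_0=z$, $x_+=L^{-1}x$, and its overlap $u=Dx$. Note that $Zx=\Sigma u$.

**Lemma 3.** *There are sequences $a,b$ with $u_+=e^{h\Sigma^2}u+h(\Sigma a+b)$ such that, on every horizon $T'\le T$,*
$$|a|_2+|b|_1\lesssim\epsilon(\delta+|u|_\infty),\qquad|\mathbf Xx-\mathbf X_0z|_\infty\lesssim\epsilon(1+|u|_\infty).$$

*Proof.* **Step 1: a crude bound.** Multiplying (7) by $x_+$ gives $\mathbf X_+x_+=\mathbf Xx-h\Phi_{\mathbf U}\mathbf Gx_+$. It also gives the recursion for $u$, with
$$a=V^\top Ex_++Z(x_+-x)+O(h\|\Sigma u\|),\qquad b=-\mathbf U^\top\Gamma\mathbf Gx_+.\tag{14}$$
By (10), $x_+-x=hL^{-1}Sx=O(h\|\Sigma u\|+hw_t\|x\|)$. Lemma 2 then yields
$$|a|_2+|\mathbf Gx_+|_1\lesssim\epsilon(|x|_\infty+|\Sigma u|_2).$$
Summing the inequality $\|u_+\|^2\ge\|u\|^2+h\|\Sigma u\|^2-h\|a\|^2-2h\|u\|\|b\|$ gives
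$$|\Sigma u|_2\le C(|u|_\infty+|a|_2+|b|_1).\tag{15}$$
Moreover, $Ax=Uu+X_0z+O(|\mathbf Gx_+|_1)$. These three estimates imply $|x|_\infty+|\Sigma u|_2\lesssim1+|u|_\infty$.

This proves the second claim, and also the first if $|u|_\infty\ge1$. From now on assume $|u|_\infty<1$. Then $1/3\le\|x\|\le3$ and $|\Sigma u|_2\lesssim1$.

**Step 2: reflections.** Put $\hat x=x/\|x\|$, $\rho_t=I-2\hat x_t\hat x_t^\top$ and $\pi=\pi(\rho_0)$. The mirror image of a quantity at time $t$ is obtained by applying $\pi$ to each $\mathcal H$ index and $\rho_t$ to each $\mathbb R^k$ index. Indices in $\mathbb R^r$ are left alone. Inner products in $\mathbb R^N$ are written through $\Gamma$, as in $W^\top B=\mathbf W^\top\Gamma\mathbf B$. Let $\partial y$ be the mirror image of $y$ minus $y$.

Mirroring is isometric and respects matrix and tensor products, so
$$\|\partial(yy')\|\le\|\partial y\|\|y'\|+\|y\|\|\partial y'\|.$$
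The operator $\partial$ annihilates $\mathbf U$, $\mathbf V$ and every matrix with two $\mathbb R^r$ indices. At time zero it annihilates $\mathbf A_0$. By Lemma 1(b), $\partial\Gamma=O(\delta)$. For an $r\times k$ matrix $Y$ we have $\|\partial Y\|=2\|Y\hat x\|$. Hence $\|\partial D\|\le6\|u\|$ and $\|\partial Z\|\le6\|\Sigma u\|$.

Write $S\hat x=\gamma\hat x+s$ with $s\perp\hat x$. Then $s=-\frac12(\partial S)\hat x$, and
$$(1-h\gamma)x_+=x+h\|x\|L^{-1}s,\qquad\|\hat x_+-\hat x\|+\|\rho_+-\rho\|\le Ch\|s\|.\tag{16}$$
We will bound
$$\mathcal D=\delta+|\partial\mathbf A|_\infty+|\partial\mathbf R|_2+|\partial Z|_2.$$

**Step 3: the small variables.** Let $\mathcal S$ be the sum of $|\partial y|_2$ over $y=\mathbf E,J,\mathbf K,\mathbf W,\mathbf P$. The product rule gives
$$|\partial Z|_\infty\lesssim\epsilon\mathcal D,\qquad|\partial\mathbf B|_\infty\lesssim\epsilon\mathcal D+|\partial\mathbf E|_2,\qquad|s|_\infty\lesssim\mathcal D+\mathcal S.$$
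By (16), each line of (9) satisfies $(\partial y)_+=(1-\beta)\partial y+\beta\partial v+O(h\|s\|\|y_+\|)$. Young's convolution inequality and Lemma 2 give
$$|\partial y|_q\lesssim|\partial v|_q+\epsilon(\mathcal D+\mathcal S),$$
with $q=1$ for $Q$ and $q=2$ for the other lines. The only nonzero initial value is $\partial\mathbf E_0=O(\epsilon\mathcal D)$.

Every term in the inputs of $\mathbf E$ and $J$ either carries the constant factor $\epsilon$ or $\Sigma$, or is a product of two factors that are small by Lemma 2. The product rule therefore gives $|\partial\mathbf E|_2+|\partial J|_2\lesssim\epsilon(\mathcal D+\mathcal S)$. The same bound follows for $\mathbf K$ from (6), for $\mathbf W$ from (8), and then for $\mathbf P$. So $\mathcal S\lesssim\epsilon\mathcal D$. The input of $Q$ is quadratic in these five variables, and hence
$$\mathcal S+|\partial H|_2+|\partial Q'|_1\lesssim\epsilon\mathcal D.\tag{17}$$

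**Step 4: the variable $\mathbf X$.** For a sequence $y$ whose last index lies in $\mathbb R^k$, let $[y]$ be the infimum of $|y'|_2+|y''|_1$ over all decompositions $y=y'Z+y''$. We first show that
$$Y_+=YL+hy\quad\Longrightarrow\quad|Y|_\infty+|YZ^\top|_2\le C(\|Y_0\|+[y]).\tag{18}$$
Suppose first that $S=Z^\top Z$. Expanding the square, with $h\|Z\|^2\le1$, gives
$$\|Y_+\|^2\le\|Y\|^2-h\|YZ^\top\|^2+h\|y'\|^2+2h\|y''\|\|Y_+\|,$$
and summation proves (18). In general, (10) gives $[Y(S-Z^\top Z)]\lesssim\epsilon(|Y|_\infty+|YZ^\top|_2)$, and this extra forcing is absorbed.

We use three further properties, all immediate from the definition and (10):
$$|y|_2\lesssim[y],\qquad[yS]\lesssim|y|_2,\qquad[y(I-vv^\top)]\lesssim[y].$$
The last one holds for unit vectors $v_t$ with $|Zv|_2\lesssim1$. It applies to $v=\hat x$. It also applies to $v=\hat x_+$, by (16) and $|s|_2\le|S\hat x|_2\lesssim1$.

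Put $\mathcal D'=|\partial Z|_2+\epsilon\mathcal D$. By (10),
$$s^\top=\big(((Z+H)\hat x)^\top Z+(Z\hat x)^\top H\big)(I-\hat x\hat x^\top)-\tfrac12\hat x^\top\partial Q',$$
so (17) gives $[s^\top]\lesssim\mathcal D'$. Since $L\hat x_+$ is parallel to $\hat x$, (16) yields
$$\begin{aligned}\rho L\rho_+-L&=-2\hat x\hat x^\top L(I-\hat x_+\hat x_+^\top)\\&=2h\,\hat x\big(s^\top+(1-h\gamma)s^\top L^{-1}\big)(I-\hat x_+\hat x_+^\top).\end{aligned}$$
As $L^{-1}=I+hL^{-1}S$, it follows that $[\rho L\rho_+-L]\lesssim h\mathcal D'$. Now mirror the equation for $\mathbf X$ in (7):
$$(\partial\mathbf X)_+=(\partial\mathbf X)L+\pi\mathbf X\rho\,(\rho L\rho_+-L)-h\,\partial(\Phi_{\mathbf U}\mathbf G)-h\,\pi\Phi_{\mathbf U}\mathbf G(\rho_+-\rho).$$
The product rule, with $\Phi_{\mathbf U}=I-\mathbf U\mathbf U^\top\Gamma$, gives $[\partial(\Phi_{\mathbf U}\mathbf G)]\lesssim\epsilon\mathcal D$. The last term has $|\cdot|_1$ norm $O(h|\mathbf G|_2|s|_2)=O(h\mathcal D')$. Finally $\partial\mathbf X_0=O(\delta)$. So (18) gives
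$$|\partial\mathbf X|_\infty+|(\partial\mathbf X)Z^\top|_2\lesssim\delta+\mathcal D'.$$

**Step 5: conclusion.** We have $\mathbf A=\mathbf X+\mathbf UD$ and
$$\mathbf R=\mathbf U(DZ^\top-\Sigma)\mathbf V^\top+\mathbf XZ^\top\mathbf V^\top+\mathbf A\mathbf E^\top,$$
where $\partial$ annihilates the first term. Thus $\mathcal D\lesssim\delta+|u|_\infty+\mathcal D'$, and so
$$\mathcal D\lesssim\delta+|u|_\infty+|\Sigma u|_2.$$
By (16), every $r\times k$ matrix $Y$ satisfies $\|Yx_+\|\le C(\|\partial Y\|+h\|Y\|\|s\|)$. Also $Z(x_+-x)=O(h\|\partial Z\|+h\|s\|)$. Apply this in (14) with $Y=V^\top E$, $Y=Z$ and $Y=\mathbf U^\top\Gamma(\mathbf R\otimes\mathbf E)$. The result is $|a|_2+|b|_1\lesssim\epsilon\mathcal D$. Inserting (15) and absorbing proves the first claim. ∎

### 3.4. Comparison with the Predicted Trajectory

Put $\mathbf A^\circ_t=\mathbf X_0+\mathbf Ue^{ht\Sigma^2}D_0$, whose image under $F$ is $e^{htMM^\top}A_0$. Its columns lie in the span $\mathcal H_0$ of $\mathbf U$ and $\mathbf A_0$. By Lemma 1(c), $F$ changes norms on $\mathcal H_0$ only by a factor $1+O(\delta)$. Write $\Phi_t=\Phi_{\mathbf A_t}$ and $\Phi^\circ_t=\Phi_{\mathbf A^\circ_t}$.

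**Lemma 4.** *For $t\le T$, we have $\|\mathbf A_t\|\le3\sqrt k$ and*
$$\|\Phi_t-\Phi_t^\circ\|_{\rm op}+\|A_tA_t^\top-\Pi(ht)\|\lesssim\epsilon.$$

*Proof.* The case $t=0$ is trivial. Fix $t\ge1$ and a path, and define $\nu$ by $e^{\nu ht}=1/\delta$. A tilde denotes multiplication by $e^{-\nu hi}$ at time $i\le t$. Put $\mathfrak m=\delta+\max_{i\le t}\|\tilde u_i\|$.

Split $[0,t]$ into at most $C\log N$ blocks on which $e^{\nu hi}$ varies by a factor at most two. Lemma 3, applied at the end of each block, gives $|\tilde a|_2+|\tilde b|_1\lesssim\epsilon\mathfrak m$. We solve for coordinate $j$ forward in time if $\sigma_j^2<\nu$, and backward otherwise:
$$\tilde u_i(j)=O(\epsilon\mathfrak m)+\begin{cases}e^{-hi(\nu-\sigma_j^2)}u_0(j),&\sigma_j^2<\nu,\\ e^{-h(t-i)(\sigma_j^2-\nu)}\,\delta u_t(j),&\sigma_j^2\ge\nu.\end{cases}\tag{19}$$
The contribution of $\sigma_j\tilde a$ was bounded by Cauchy–Schwarz and
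$$h\sigma_j^2\sum_{l=0}^{t-1}e^{-2hl|\sigma_j^2-\nu|}\le C\log N.$$
For $\sigma_j^2\le2\nu$ this holds because $2\nu ht=\log N$. For $\sigma_j^2>2\nu$ it is a geometric sum.

Let $\ell=1+\|u_t\|$. Since $u_0=O(\delta)$, (19) gives $\mathfrak m\lesssim\delta\ell$, and hence $|u|_\infty\lesssim\ell$. Define $y(j)=e^{-ht\sigma_j^2}u_t(j)-u_0(j)$ if $\sigma_j^2\ge\nu$, and $y(j)=0$ otherwise. By (19) at $i=0$, we have $y=O(\epsilon\delta\ell)$. So $z'=z+D_0^+y$ satisfies $z'-z=O(\epsilon\ell)$.

The vector $e^{ht\Sigma^2}D_0z'-u_t$ vanishes in the coordinates with $\sigma_j^2\ge\nu$. In the others it is $O(\epsilon\ell)$, by (19) at $i=t$. The second claim of Lemma 3 now gives
$$\mathbf A_tx_t=\mathbf Uu_t+\mathbf X_0z+O(\epsilon\ell)=\mathbf A_t^\circ z'+O(\epsilon\ell).$$
The first equality also shows that $\|x_t\|\ge\ell/3$.

Every direction in $\mathbb R^k$ is that of $x_t$ for some path. Therefore $\mathbf A_t=\mathbf A'+O(\epsilon)$, where the columns of $\mathbf A'$ lie in the range of $\mathbf A^\circ_t$. Since $A'^\top A'=I+O(\epsilon)$, these columns form a basis of that range and have norm at most two. All the claims follow. ∎

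This absolute bound says little once the error is below $\epsilon\sigma_1$. The next lemma makes it relative.

**Lemma 5.** *For $t\le T$, we have $\|\mathbf R_t+\Phi^\circ_t\mathbf U\Sigma\mathbf V^\top\|\lesssim\sqrt\epsilon\,w_t$.*

*Proof.* We have $\mathbf R=-(\mathbf U-\mathbf AD^\top)\Sigma\mathbf V^\top+\mathbf A\mathbf E^\top$. Since $\mathbf E$ and $J$ are $O(\epsilon w_t)$, this equals $-\Phi_t\mathbf U\Sigma\mathbf V^\top+O(\epsilon w_t)$. It suffices to show, for each $j$, that
$$\sigma_j\|(\Phi_t-\Phi_t^\circ)\mathbf U_j\|\lesssim\sqrt\epsilon\,w_t.\tag{20}$$
Let $t_0$ be the first time with $w_{t_0}\le\sqrt\epsilon\sigma_j$. Then $w_{t_0}\ge\sqrt\epsilon\sigma_j/2$. For $t<t_0$, Lemma 4 gives (20), so fix $t\ge t_0$.

At times $i\le t$, put $\mathbf n=\mathbf U_j-\mathbf AA^\top U_j$ and $\mathbf v=\mathbf BA^\top U_j$. By (6),
$$\frac{\mathbf n_+-\mathbf n}h=\mathbf R\Gamma\mathbf v+\epsilon\,\mathbf R\otimes\mathbf v+\mathbf AB^\top(R+\Xi\circ R)^\top U_j+2\mathbf AJA^\top U_j-h\mathbf KK^\top U_j.$$
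The definitions give
$$\mathbf v=\sigma_j\mathbf V_j+O(w_i),\qquad\mathbf R\Gamma\mathbf V_j=-\sigma_j\mathbf n+O(\epsilon w_i),\qquad\Phi_t\mathbf A_i\mathbf B_i^\top=\Phi_t(\mathbf R_i-\mathbf R_t)=O(w_i).$$
In particular $\sigma_j\mathbf n=O(w_i)$. By (3), $(R+\Xi\circ R)^\top U_j=O(w_i)$. Substituting $J=B^\top P+P^\top B+Q$, we obtain
$$\Phi_t\mathbf n_{i+1}=e^{-h\sigma_j^2}\Phi_t\mathbf n_i+h\,O(w_i^2+\epsilon\sigma_jw_i).$$
Now $\Phi_t\mathbf n_t=\Phi_t\mathbf U_j$, and $w_i\le\sqrt\epsilon\sigma_j$ for $i\ge t_0$. Hence
$$\Phi_t\mathbf U_j=e^{-h\sigma_j^2(t-t_0)}\Phi_t\mathbf n_{t_0}+O\Big(\sqrt\epsilon\,h\sigma_j\sum_{i=t_0}^{t-1}e^{-h\sigma_j^2(t-i)}w_i\Big).\tag{21}$$

The prediction obeys the same estimate. Indeed, $\dot\Pi=\Pi^\perp MM^\top\Pi+\Pi MM^\top\Pi^\perp$ gives
$$\tfrac d{d\tau}\Pi^\perp U_j=-\sigma_j^2\Pi^\perp U_j+(2\Pi^\perp M-M)M^\top\Pi^\perp U_j.$$
For $\tau\le ht$, the last term is $O(w(\tau)^2)$ after multiplication by $\Pi^\perp(ht)$. Integrate and pull back to $\mathcal H_0$. This gives (21) with $\Phi^\circ_t$ in place of $\Phi_t$ and $\Phi^\circ_{t_0}\mathbf U_j$ in place of $\mathbf n_{t_0}$. By Lemma 4, $\Phi_t\mathbf n_{t_0}-\Phi_t^\circ\Phi^\circ_{t_0}\mathbf U_j=O(\epsilon)$.

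It remains to compare $w_i$ with $w_t$. If $w(\tau)<\sigma_j$, then $\sigma_j^2\tau>\frac12\log N$, so $\sigma e^{-\sigma^2\tau}$ decreases in $\sigma\ge\sigma_j$. The maximum defining $w(\tau)$ is then attained at a singular value at most $\sigma_j$. Consequently,
$$e^{-h\sigma_j^2(t-i)}w_i\le e^{-h\sigma_j^2(t-i)/\Lambda}w_t\qquad(t_0\le i\le t).$$
Subtract the two versions of (21) and multiply by $\sigma_j$. The initial terms contribute $O(\sqrt\epsilon w_t)$, because $\epsilon\sigma_j\le2\sqrt\epsilon w_{t_0}$. The sums contribute $O(\sqrt\epsilon\Lambda w_t)$. This proves (20). ∎

### 3.5. Main Result

We state the result in the original units.

**Theorem 1.** *There are absolute constants $C_0,C$ with the following property. Let $M$, $\Omega$, $k\ge r$ and $\omega\in[p,1]$ be as in Section 2, and assume (1). With probability at least $1-C/\Lambda$, Algorithm 1 satisfies, for all $t\ge0$,*
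$$\big\|A_tB_t^\top-\Pi(\tau_t)M\big\|_\infty\le\frac{\mathcal E\big((1-1/\Lambda)\tau_t\big)}{\Lambda N},\qquad\big\|A_tA_t^\top/c-\Pi(\tau_t)\big\|\le\frac1\Lambda.\tag{22}$$
*In particular, the error follows the closed form (2):*
$$\Big|\,\|A_tB_t^\top-M\|-\mathcal E(\tau_t)\Big|\le\frac1\Lambda\,\mathcal E\big((1-1/\Lambda)\tau_t\big).\tag{23}$$
*Moreover, $M$ is recovered exactly, with*
$$\|A_tB_t^\top-M\|\le2\Lambda^2\sqrt N\,\|M\|\exp\Big(-\big(1-\tfrac1\Lambda\big)\frac{\eta p\sigma_r^2}{c}\,t\Big).\tag{24}$$

*Proof.* Work in normalized units, on the event of Lemma 1. Hypothesis (13) holds for $T=0$. Suppose that it holds for $T$. We have
$$\|\Phi_T^\circ\mathbf U\Sigma\mathbf V^\top\|\le2\mathcal E(hT)\le2\sqrt r\Lambda^2w_T.$$
So Lemmas 2, 4 and 5 give all three bounds of (13) at time $T$ with a factor two to spare. One step changes $\mathbf A$ and $J$ by $O(\epsilon)$ and $\mathbf R$ by $O(\epsilon w_T)$. Hence (13) holds for $T+1$, and therefore for all times.

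Lemmas 1(a) and 5 now bound each entry of $A_tB_t^\top-\Pi(ht)M$ by $O(\sqrt\epsilon\,w_t/N)$. Since $w(\tau)\lesssim\mathcal E(\tau)$, the first bound in (22) follows for large $C_0$. The second comes from Lemma 4. Inequality (23) follows from $\|\cdot\|\le N\|\cdot\|_\infty$, and (24) follows from (23) and (11). ∎

For $k>r$, changing any unobserved entry of $M$ gives another product with $f=0$. The theorem shows that GD selects the true completion among these.

## 4. CONSEQUENCES FOR THE RUNNING TIME

### 4.1. The Error Curve and Its Limit Law

**Corollary 1.** *Fix $r,k,\mu$, singular values $\sigma_1>\dots>\sigma_r>0$, and a number $q>0$. Let $N\to\infty$ with (1) in force. There are functions $\chi_1,\dots,\chi_r$ of $U^\top A_0/\sqrt c$, converging jointly in law to independent chi-squared variables with $k,k-1,\dots,k-r+1$ degrees of freedom, such that*
$$\|A_tB_t^\top-M\|^2=(1+o(1))\sum_{j=1}^r\frac{\sigma_j^2}{1+\chi_je^{2\sigma_j^2\tau_t}/m}\tag{25}$$
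*in probability, uniformly over $\tau_t\le q\log N$.*

*Let $T_{\rm tol}$ be the first $t$ with $\|A_tB_t^\top-M\|\le{\rm tol}\cdot\sigma_r$, where ${\rm tol}\to0$ and ${\rm tol}\ge N^{-q}$. Then*
$$\frac{2\eta p\sigma_r^2}{c}\,T_{\rm tol}-\log\frac m{{\rm tol}^2}\ \longrightarrow\ -\log\chi^2_{k-r+1}\qquad\text{in law}.\tag{26}$$

*Proof.* The matrix $\sqrt mD_0$ converges in law to a standard Gaussian matrix, so $m\Psi$ converges to a Wishart matrix. Write $m\Psi=Y\operatorname{diag}(\chi_j)Y^\top$ with $Y$ unit lower triangular. Bartlett's decomposition gives the limit of the $\chi_j$ and shows that $Y$ is tight.

Put $Y_\tau=e^{\tau\Sigma^2}Ye^{-\tau\Sigma^2}$ and $\Delta=\operatorname{diag}(\chi_je^{2\sigma_j^2\tau}/m)$. Then (2) reads
$$\mathcal E(\tau)^2=\operatorname{tr}\big[Y_\tau^{-1}\Sigma^2Y_\tau^{-\top}\,(Y_\tau^{-1}Y_\tau^{-\top}+\Delta)^{-1}\big].$$
The singular values are distinct, so $Y_\tau\to I$ uniformly over $\tau\ge\sqrt{\log N}$. Comparison in the semidefinite order gives $\mathcal E(\tau)^2=(1+o(1))\operatorname{tr}[\Sigma^2(I+\Delta)^{-1}]$ there. For smaller $\tau$, both sides equal $(1+o(1))\operatorname{tr}\Sigma^2$.

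The logarithm of $\operatorname{tr}[\Sigma^2(I+\Delta)^{-1}]$ is $2\sigma_1^2$-Lipschitz in $\tau$. Hence $\mathcal E((1-1/\Lambda)\tau)/\mathcal E(\tau)$ stays bounded for $\tau\le q\log N$, and (23) gives (25).

The sum in (25) decreases in $\tau$. Fix $x\in\mathbb R$ and define $\tau$ by
$$2\sigma_r^2\tau=\log(m/{\rm tol}^2)-\log\chi_r+x.$$
At this time the sum equals $(1+o(1))\sigma_r^2\,{\rm tol}^2e^{-x}$. The spacing of the times $\tau_t$ tends to zero. Applying (25) with a larger $q$, and taking $x$ small of either sign, proves (26). ∎

The squared error is thus a sum of $r$ logistic steps with asymptotically independent random delays. Over the accuracies covered, the final straight segment of a logarithmic error plot is
$$\sigma_r\sqrt{m/\chi_r}\;e^{-\eta p\sigma_r^2t/c}.$$
This identifies its intercept as well as its slope.

### 4.2. The Impact of $k$, $c$ and $\omega$

Extra columns do not change the slope to leading order. They shorten the random delay and make long runs rarer, because the limit in (26) exceeds a large $x$ with probability of order $e^{-(k-r+1)x/2}$.

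Take the smallest $c$ and the largest $\eta$ allowed by (1). By (24), relative accuracy ${\rm tol}$ is reached within $\Lambda^C(\omega/p)\kappa^2\log(N/{\rm tol})$ iterations, where $\kappa=\sigma_1/\sigma_r$. The condition number enters the running time but not the sample size. Replacing the weight $\omega=1$ of [9] by $\omega=p$ removes the factor $1/p$ from this bound.

## 5. CONCLUSION

Under (1), randomly started GD with a one-sided orthogonality penalty follows an explicit trajectory that does not involve the sampling pattern. This gives exact recovery without knowledge of the rank beyond an upper bound, at a sample size free of the condition number. For fixed rank, width, incoherence and distinct singular values, it also gives the limit law of the running time.

The exponent $C_0$ has not been optimized, so the sample size is larger than that of the specialized methods in [4, 5]. Our scale $c$ exceeds the balancing value proposed in [9], which is about $\|M\|/\sqrt r$, by at least a power of $\Lambda$. The global trajectory at that smaller value remains open.
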